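\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\tu}{\tilde u}

\title{Graded meshes restore the uniform observability of finite element and spline
discretizations of the wave equation under a multiplier condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard discretizations of the wave equation on uniform meshes carry high-frequency waves
that do not travel, so they are not observable from the boundary uniformly in the mesh size.
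In one dimension and at lowest order, a concave grid is known to remove this defect.

We prove that mesh design suffices in every dimension and for every degree. We take a smooth
domain and smooth coefficients, and assume the classical multiplier condition for a vector
field without zeros. In dimension $d\ge3$ the field must also have global transversal
coordinates, as $x-x_0$ does for $x_0\notin\overline\Omega$. On a quasi-uniform mesh suitably
aligned with the field and graded along it, the Galerkin method with linear elements, or with
maximally smooth splines that are outlier-free on the unobserved boundary, is uniformly
observable from a layer of boundedly many elements along the observed boundary. Every time
larger than the continuous multiplier time can be reached, without filtering or viscosity.

In one dimension, for outlier-free splines on smoothly mapped grids, we characterize uniform
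observability by the spectral symbol and deduce a uniform spectral gap.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded connected smooth domain and let
$\mathcal L=-w^{-1}\operatorname{div}(A\nabla)$, with Dirichlet conditions, where $w>0$ and
$A=A^T>0$ are smooth on $\overline\Omega$. The Galerkin discretization of
$\ddot u+\mathcal Lu=0$ in a space $V_h\subset H_0^1(\Omega)$ is
\begin{equation}\label{eq:scheme}
(\ddot u,v)_w+a(u,v)=0\quad\forall v\in V_h,\qquad
(u,v)_w=\int_\Omega wuv,\quad a(u,v)=\int_\Omega A\nabla u\cdot\nabla v .
\end{equation}
It conserves the energy $E(u)=\frac12(\dot u,\dot u)_w+\frac12a(u,u)$. Discrete controls acting
on an open part $\Gamma_0$ of the boundary stay bounded as $h\to0$ exactly when
\begin{equation}\label{eq:obs}
E(u)\le \frac Ch\int_0^T\!\!\int_{\cN_{Lh}}|\nabla u|^2\,dx\,dt,\qquad
\cN_r:=\{x\in\Omega:\operatorname{dist}(x,\Gamma_0)<r\},
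\end{equation}
for all solutions, with $C,L,T$ independent of $h$. This is \emph{uniform observability}. The
right-hand side measures a discrete normal derivative: for smooth $u$ vanishing on
$\partial\Omega$ it tends to $CL\int_0^T\int_{\overline{\Gamma_0}}|\partial_\nu u|^2$.

Inequality \eqref{eq:obs} involves the whole discrete spectrum, and it already fails on a uniform
grid of an interval \cite{IZ99}. The usual remedies discard the higher modes or change the
method. They include filtering and numerical viscosity \cite{Z05,E09}, mixed schemes
\cite{CMM08} and stabilized formulations \cite{BFO19}; see \cite{LW26,PC26} for recent work on
high-order schemes.

Ervedoza, Marica and Zuazua \cite{EMZ16} discovered that, in one dimension, three-point finite
differences and linear finite elements need no such remedy if the grid is suitably concave.
Their result is the closest to ours. It raises two questions.

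The first concerns higher dimensions. There a non-uniform grid bends the numerical rays and can
itself trap them \cite{MZ15,BMZ20}. Apart from products of one-dimensional grids on boxes, we know
of no meshes on which a standard method has been proved uniformly observable.

The second concerns higher degrees. It is one of the motivations of Bianchi's analysis
\cite{B20}, in which the spectral symbol is used to choose the grid. The symbol determines the
average spacing of the eigenvalues \cite{BS18,B20}. But $o(n)$ eigenvalues out of $n$ can be moved
without changing the symbol, so the eigenvalue distribution alone gives neither a uniform gap nor
\eqref{eq:obs}. For isogeometric (IgA) discretizations, a uniform gap was obtained in
\cite{LER24} under additional assumptions on the discrete spectra.

We answer both questions under the multiplier condition of Definition \ref{def:mult}, which is
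essentially that of Lions \cite{L88} and Yao \cite{Y99} for fields without zeros. The mesh is a
bundle of orbits of the multiplier field $X$. For $X=x-x_0$ this is the geometry of the scaled
boundary method \cite{SW97}. The transversal discretization then commutes with $X$ and can be
unstructured. Along the orbits the mesh is finer and is graded as in \cite{EMZ16}. On the
unobserved boundary, our discrete multiplier produces the Bezoutian of the stiffness and mass
symbols, which turns out to be positive definite for every degree.

The material is arranged as follows.
\begin{itemize}
\item Section \ref{sec:symbol} contains the properties of the spline symbol and the construction
of the meshes.
\item Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}, and its proof.
\item In Subsection \ref{ssec:1d} we treat outlier-free splines on an interval, with symbol
$\alpha(\sigma)f(\theta)$, $\sigma\in[0,1]$. We prove that
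\[
\text{\eqref{eq:obs} holds at the right endpoint for some }T
\quad\Longleftrightarrow\quad \alpha'>0\text{ on }[0,1],
\]
and that a uniform gap follows. Subsection \ref{ssec:laplace} makes the meshes explicit for the
Laplacian.
\item Appendix \ref{app} proves two auxiliary lemmas.
\end{itemize}

\subsection{About the notations}\label{ssec:not}

We write $\|\cdot\|$ for $L^2$ norms, with a weight or a set as subscript when needed, and
$\langle\cdot,\cdot\rangle$ for the Euclidean product of sequences. The metric of $\mathcal L$ is
$g=wA^{-1}$, the outer normal is $\nu$, and $\Gamma_1=\partial\Omega\setminus\Gamma_0$. The spline
degree is $\eta$.

A family of banded (block) matrices depending on a step $k$, with fixed bandwidth, is called
\emph{slow} if its $(j,j+r)$ entry is $n_r(jk,k)$, with $n_r$ smooth up to $k=0$. Its symbol is
$\sum_rn_r(\sigma,0)e^{ir\theta}$. These are Generalized Locally Toeplitz (GLT) sequences
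\cite{GS17}. We use two elementary facts, with
$\{a,b\}=\partial_\theta a\,\partial_\sigma b-\partial_\sigma a\,\partial_\theta b$.
\begin{itemize}
\item[(S1)] Products and transposes of slow matrices are slow, and their symbols are the products
and adjoints. A slow matrix with zero symbol is $k$ times a slow matrix. If one of
$\mathsf A,\mathsf B$ is scalar, then $k^{-1}[\mathsf A,\mathsf B]$ is slow with symbol
$-i\{a,b\}$.
\item[(S2)] If a symmetric slow matrix $\mathsf A$ has nonnegative symbol over an interval, then
$\langle\mathsf Av,v\rangle\ge-o(1)\langle v,v\rangle$ as $k\to0$, for $v$ supported within $O(k)$
of that interval.
\end{itemize}
The first follows from Taylor's formula. The second follows by freezing the coefficients on a
quadratic partition of unity of scale $\sqrt k$. Both are uniform over bounded families of
coefficients.

\section{Spectral symbol and graded meshes}\label{sec:symbol}

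\subsection{The spline symbol}

Fix $\eta\ge1$. Let $B$ be the centered cardinal B-spline of degree $\eta$, and put
$z=2-2\cos\theta$. By Poisson summation, the mass and stiffness symbols are
\begin{align*}
M(z)&=\sum_re^{ir\theta}\!\int B(t-r)B(t)\,dt=z^{\eta+1}\sum_{l\in\mathbb Z}(\theta+2\pi l)^{-2\eta-2},\\
K(z)&=\sum_re^{ir\theta}\!\int B'(t-r)B'(t)\,dt=z^{\eta+1}\sum_{l\in\mathbb Z}(\theta+2\pi l)^{-2\eta}.
\end{align*}
They are polynomials in $z$ of degree at most $\eta$, with $M(0)=K'(0)=1$ and $K(0)=0$. We set
$m(\theta)=M(z)$ and $f(\theta)=K(z)/M(z)$; the latter is the IgA symbol $f_\eta$ of \cite{B20}.
We define $e$ by $\sum_re^{ir\theta}\int B'(t-r)B(t)\,dt=i\,m(\theta)e(\theta)$. It is real, smooth
and odd, and $e'(0)=1$.

\begin{lemma}\label{lem:stieltjes}
There are numbers $4<z_1<\dots<z_\eta$ and $c_1,\dots,c_\eta>0$ such that
\begin{equation}\label{eq:stieltjes}
M(z)=\prod_{l=1}^\eta\Bigl(1-\frac z{z_l}\Bigr),\qquad
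\frac{K(z)}{M(z)}=\sum_{l=1}^\eta c_l\Bigl(\frac1{z_l-z}-\frac1{z_l}\Bigr).
\end{equation}
\end{lemma}

The first formula is the classical real-rootedness of the Euler--Frobenius polynomials
\cite{S73}. Both are proved in Appendix \ref{app}. They show that on $[0,\pi]$ the function $m$
decreases from $1$ and stays positive, while $f/z$ increases from $1$. Define
\[
\gamma=m\sin\theta,\qquad \varphi=\frac{f'\gamma}{2f},\qquad \psi=\varphi-\gamma' .
\]
The functions $\varphi,\psi$ are smooth and even, with $\varphi\ge0$, $\varphi(0)=1$ and
$\psi(0)=0$. Moreover
\[
\psi=\gamma\,\partial_\theta\log\frac{\sqrt{f/z}}{m\cos(\theta/2)}\ \ge\ m\sin^2(\theta/2).
\]
Hence, for every $\zeta>0$,
\begin{equation}\label{eq:mu}
\mu(\eta,\zeta):=\min_{[0,\pi]}(\varphi+\zeta\psi)\in(0,1].
\end{equation}
Since $\varphi=1+O(\theta^2)$, there is $\zeta_\eta$ such that $\mu=1$ for $\zeta\ge\zeta_\eta$. For
$\eta=1$ we have $\varphi=\cos^2(\theta/2)$ and $\psi=(1-\cos\theta)(5+4\cos\theta)/6$, so we can
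take $\zeta_1=3$.

On sequences indexed by $\mathbb Z$, or by $j\ge1$ with the convention $v_0=0$, let
\[
(Zv)_j=2v_j-v_{j+1}-v_{j-1},\qquad (D_0v)_j=\tfrac12(v_{j+1}-v_{j-1}).
\]
On the half-line, $M(Z)$ and $K(Z)$ are the mass and stiffness matrices of the odd splines
$B(t-j)-B(t+j)$, $j\ge1$. The next lemma is a version of the classical positivity of the Bezoutian
of two interlacing polynomials \cite{KN81}.

\begin{lemma}[Boundary form]\label{lem:bez}
On the half-line, $\cB(v):=\langle K(Z)v,D_0M(Z)v\rangle$ depends only on $v_1,\dots,v_\eta$, and
it is positive definite in these variables.
\end{lemma}

\begin{proof}
The matrix $D_0$ is skew, and a telescoping sum gives $\langle Zv,D_0v\rangle=v_1^2/2$. Thus
$[Z,D_0]$ is the projection $\Pi$ on the first coordinate. With $R_l=(z_l-Z)^{-1}$ we get
$[R_l,D_0]=R_l\Pi R_l$. By \eqref{eq:stieltjes},
\[
\cB(v)=\frac12\sum_{l=1}^\eta c_l\,\bigl(R_lM(Z)v\bigr)_1^2 .
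\]
The polynomials $M(z)/(z_l-z)$ form a basis of the polynomials of degree less than $\eta$. Finally,
the numbers $(Z^rv)_1$, $0\le r<\eta$, are related to $v_1,\dots,v_\eta$ by an invertible
triangular matrix.
\end{proof}

\subsection{The meshes}

\begin{definition}[Multiplier condition]\label{def:mult}
We assume that there is a smooth vector field $X$ near $\overline\Omega$ such that:
\begin{itemize}
\item[(H1)] $X$ has no zeros and $\Lie_Xg\ge2g$ on $\overline\Omega$;
\item[(H2)] $X\cdot\nu<0$ on the compact set $\Gamma_1$;
\item[(H3)] there is a submersion $y$, from a neighborhood of $\overline\Omega$ to a closed
$(d-1)$-manifold $\Sigma$, with $dy(X)=0$.
\end{itemize}
We put $R=\max_{\overline\Omega}|X|_g$.
\end{definition}

The time $2R$ is the one given by the multiplier method for the continuous equation
\cite{L88,Y99}. Condition (H1) holds for the gradient of any function without critical points whose
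Hessian is at least $g$. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:coord}
Under (H1) and (H2) there is a smooth function $s$ near $\overline\Omega$ such that $Xs=1$, and
$s=0$ on a neighborhood of $\Gamma_1$ in $\partial\Omega$. If $d\le2$, then (H3) holds
automatically.
\end{lemma}

\begin{definition}[Graded coordinate]
Let $\sigma=\vartheta(s)$, with $\vartheta$ smooth, $\vartheta'>0$ and $\vartheta(0)=0$. We call
$\sigma$ \emph{graded} if
\begin{equation}\label{eq:graded}
\zeta:=\min_{\overline\Omega}X\log|d\sigma|_g>0 .
\end{equation}
\end{definition}

This says that the distance between neighboring level sets of $\sigma$ decreases along $X$. Graded
coordinates always exist: $\sigma=e^{\kappa s}-1$ gives $\zeta=\kappa+\min X\log|ds|_g$, which is
as large as we wish.

Let $\{\chi_i\}$ be the nodal basis, with nodes $y_i$, of continuous Lagrange elements of a fixed
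degree on quasi-uniform, shape-regular triangulations of $\Sigma$ of size $h$. B-splines can be
used instead. We only need that $\chi_i$ is supported within $Ch$ of $y_i$, that the supports have
bounded overlap, that $|\chi_i|+h|\nabla\chi_i|\le C$, that the basis is locally $L^2$-stable, and
that $\sum_i\phi(y_i)\chi_i\to\phi$ in $W^{1,\infty}$ for smooth $\phi$. For $d=1$, $\Sigma$ is a
point.

Along the orbits we use the step
\[
k=\epsilon h,\qquad 0<\epsilon\le1\text{ fixed},\qquad B_j(\sigma)=B(\sigma/k-j).
\]
The map $(\sigma,y)$ is a local diffeomorphism, and near $\Gamma_1$ the domain is given by
$\sigma>0$. A \emph{node} is a point of $\Omega$ where $(\sigma,y)=(jk,y_i)$. Its basis function is
$B_j(\sigma)\chi_i(y)$ in the chart around it, extended by zero. Near $\Gamma_1$ we replace $B_j$
by $B_j-B_{-j}$. For $\eta=1$ this changes nothing. For higher degrees it is the outlier-free
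Dirichlet condition of \cite{FS19,HHRS21,MSS22}.

Let $V_h^0$ be the span of the basis functions whose nodes lie outside $\cN_{L_*h}$, where $L_*$ is
fixed and so large that $V_h^0\subset H_0^1(\Omega)$.

\begin{definition}[Admissible spaces]
Finite-dimensional spaces $V_h$ with $V_h^0\subset V_h\subset H^1_0(\Omega)$ are \emph{admissible}
if there are $L_0$ and $C$ such that every $v\in V_h$ agrees outside $\cN_{L_0h}$ with an element
of $V_h^0$, and satisfies $\|\nabla v\|\le Ch^{-1}\|v\|$.
\end{definition}

The space $V_h^0$ is admissible, and the definition leaves room for fitting the mesh to
$\Gamma_0$. The mesh is quasi-uniform and shape-regular, with constants depending on $\epsilon$ and
$\sigma$ but not on $h$. At lowest order we obtain the ordinary continuous finite elements on mapped
prisms, or quadrilaterals if $d=2$.

\section{Uniform observability}\label{sec:main}

\begin{theorem}\label{thm:main}
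Assume (H1)--(H3). Let $\sigma$ be a graded coordinate, let $\eta\ge1$, and let
$T>2R/\mu(\eta,\zeta)$. There is $\epsilon_0>0$ with the following property. For every
$\epsilon\in(0,\epsilon_0]$ and every admissible family $V_h$, there are $C,L,h_0$ such that
\eqref{eq:obs} holds for all solutions of \eqref{eq:scheme} and all $h\le h_0$.

In particular, if $\zeta\ge\zeta_\eta$, then every $T>2R$ is allowed.
\end{theorem}

\begin{corollary}[Uniform controllability]
In the setting of Theorem \ref{thm:main}, for all $p^0,p^1\in V_h$ there is a control $\mathbf v$
such that the solution of
\[
(\ddot p,\phi)_w+a(p,\phi)=\frac1h\int_{\cN_{Lh}}\mathbf v\cdot\nabla\phi\quad\forall\phi\in V_h,
\qquad p(0)=p^0,\quad\dot p(0)=p^1,
\]
is at rest at time $T$, and
$h^{-1}\int_0^T\|\mathbf v\|_{\cN_{Lh}}^2\,dt\le C(\|p^0\|^2+\|p^1\|_{H^{-1}}^2)$.
\end{corollary}

\begin{proof}
The solution is at rest at time $T$ if and only if
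$h^{-1}\iint\mathbf v\cdot\nabla u=(p^0,\dot u(0))_w-(p^1,u(0))_w$ for all solutions $u$ of
\eqref{eq:scheme}. Apply \eqref{eq:obs} and the Riesz representation theorem.
\end{proof}

\subsection{The discrete multiplier on one orbit}

Fix a smooth measure $dy$ on $\Sigma$. In the coordinates $(\sigma,y)$ write
\[
w\,dx=W\,d\sigma\,dy,\qquad X=\rho(\sigma)\partial_\sigma,\qquad
g^{-1}=\begin{pmatrix}\alpha&\beta^T\\ \beta&\Lambda\end{pmatrix},\qquad\alpha=|d\sigma|_g^2 .
\]
Here $\rho=\vartheta'(s)>0$ does not depend on $y$.

In this subsection $y$ is fixed and we work on one maximal orbit segment in $\Omega$. It ends on
$\Gamma_0$, and it starts either on $\Gamma_0$, or on $\Gamma_1$ at $\sigma=0$. We consider splines
$v=\sum v_jb_j$ that vanish on sufficiently many cells next to any endpoint on $\Gamma_0$, and we
identify them with their coefficients. In the first case, the \emph{line case}, $b_j=B_j$. In the
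second, the \emph{half-line case}, $b_j=B_j-B_{-j}$ with $j\ge1$ and $\sigma>0$. All constants are
uniform over the segments.

Define
\[
\mathsf M_{jl}=\frac1k\int Wb_jb_l\,d\sigma,\qquad
(\mathsf Dv)_j=\frac{d_{j+1/2}v_{j+1}-d_{j-1/2}v_{j-1}}{2k},\qquad
\G=\mathsf D\mathsf M,
\]
where $d_r=(\rho/W)(rk)$. The operator $\G$ is our discrete version of $X$. Since $\mathsf D$ is
skew,
\begin{equation}\label{eq:skew}
\int Wv\,\G v\,d\sigma=0 .
\end{equation}
The weight $W$ cancels at leading order:
\begin{equation}\label{eq:lead}
\G=k^{-1}\operatorname{diag}(\rho(jk))\,D_0M(Z)+\mathsf R,
\end{equation}
where $\mathsf R$ is banded, and its entries and their $y$-derivatives are bounded. We also have
\begin{equation}\label{eq:size}
\|\G v\|_W\le\|\rho v'\|_W+C\|v\| .
\end{equation}
Indeed, for $\rho=W=1$ this holds with $C=0$, because $D_0^TD_0\le Z$, and $0<M\le1$ and $zM\le K$
on $[0,4]$. In general, apply this special case to the spline with coefficients
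$(\rho\sqrt W)(jk)v_j$. Commuting the smooth factors costs $O(\|v\|)$.

For splines $\Xi=(u,Y)$ with values in $\R\times\R^{d-1}$, where $Y$ will be $\nabla_yu$, let
\[
q(\Xi,\hat\Xi)=\int W\bigl(\alpha u'\hat u'+u'\beta\cdot\hat Y+\hat u'\beta\cdot Y
+\Lambda Y\cdot\hat Y\bigr)d\sigma,\qquad
\xi_j=\Bigl(\frac{u_{j+1}-u_j}k,\,Y_j\Bigr).
\]
In the line case $q(\Xi,\Xi)=k\langle\mathsf Q\xi,\xi\rangle$ with $\mathsf Q$ slow and symmetric,
and this is comparable to $k\langle\xi,\xi\rangle$ by the stability of B-splines. Introduce the
Hermitian forms
\[
\omega=\alpha f|U|^2+2\operatorname{Re}\bigl(ieU\,\beta\cdot\overline Y\bigr)+\Lambda Y\cdot\overline Y,
\qquad N=\tfrac12\{\omega,\rho\gamma\}.
\]
Here $U$ is the amplitude of $u/k$, and the bracket is taken with $U,Y$ fixed. When expressed in
$V=(e^{i\theta}-1)U$ and $Y$, both forms extend smoothly to $\theta=0$. In these variables the
symbol of $\mathsf Q$ is $Wm\omega$.

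\begin{lemma}\label{lem:comm}
Let $\rho$ be any smooth function.
\begin{enumerate}
\item[(i)] In the line case there is a symmetric slow matrix $\mathsf N$, with symbol $WmN$, such
that
\[
q(\Xi,\G\Xi)=k\langle\mathsf N\xi,\xi\rangle+O\bigl(\|u\|\,q(\Xi,\Xi)^{1/2}\bigr).
\]
\item[(ii)] In the half-line case let $\underline\Xi=\sum_{j\ge1}\Xi_jB_j$, regarded as a spline on
the line. There is $J=J(\eta)$ such that, with $|v|_J^2=\sum_{j=1}^J|v_j|^2$,
\begin{align*}
q(\Xi,\G\Xi)&=q(\underline\Xi,\G\underline\Xi)+k^{-2}(W\alpha\rho)(0)\,\cB(u)
+O\bigl(k^{-1}|u|_J^2+k^{-1}|u|_J|Y|_J+|Y|_J^2\bigr),\\
q(\Xi,\Xi)&=q(\underline\Xi,\underline\Xi)+O\bigl(k^{-1}|u|_J^2+k|Y|_J^2\bigr).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The slow matrix $k\G$ has symbol $i\rho\gamma$, which vanishes at $\theta=0$. Hence $\G u$ is a
slow matrix applied to the difference quotients of $u$, plus a slow diagonal matrix applied to
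$u$. Taking difference quotients again, the sequence $\xi$ attached to $\G\Xi$ is
$k^{-1}\mathsf H\xi+O(u)$, where $\mathsf H$ is slow with scalar symbol $i\rho\gamma$. The symbol of
$\mathsf{QH}$ is skew-Hermitian. By (S1) its symmetric part is therefore $k\mathsf N$ with
$\mathsf N$ slow, which gives the formula.

By continuity it suffices to identify the symbol of $\mathsf N$ on wave packets of frequency
$\theta\neq0$. For these the error term is negligible, and we can use the variables $(u/k,Y)$. If
$\mathsf Q_0$ is the slow matrix of $q$ in these variables, twice the symmetric part of
$\mathsf Q_0\G$ is
\[
\mathsf Q_0\mathsf{DM}-\mathsf{MDQ}_0
=[\mathsf Q_0,\mathsf D]\mathsf M+\mathsf D[\mathsf Q_0,\mathsf M]+[\mathsf D,\mathsf M]\mathsf Q_0 .
\]
The symbols of $\mathsf Q_0$, $\mathsf M$ and $k\mathsf D$ are $Wm\omega$, $Wm$ and
$i(\rho/W)\sin\theta$. By (S1) and the Leibniz rule, the sum has symbol $Wm\{\omega,\rho\gamma\}$.

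(ii) The half-line and line forms have the same entries outside a corner of fixed size. For
$q(\Xi,\G\Xi)$, the entries of the blocks $uu$, $uY$ and $YY$ have sizes $k^{-2}$, $k^{-1}$ and
$1$. For $q(\Xi,\Xi)$ they are smaller by a factor $k$. In the corner of the $uu$ block we may
freeze the coefficients at $\sigma=0$, with error $O(k^{-1})$. With frozen coefficients the $uu$
form vanishes on the line, and equals $k^{-2}(W\alpha\rho)(0)\cB(u)$ on the half-line.
\end{proof}

\begin{proposition}\label{prop:orbit}
Assume (H1) and \eqref{eq:graded}, and put $\mu=\mu(\eta,\zeta)$. There is $c_0>0$ such that, for
every $\delta\in(0,\mu)$, some $C_\delta$ and all small $k$,
\[
q(\Xi,\G\Xi)\ge(\mu-\delta)q(\Xi,\Xi)-C_\delta\bigl(\|u\|^2+k^2\|Y'\|^2\bigr)+\mathcal R .
\]
Here $\mathcal R=0$ in the line case, and
$\mathcal R=k^{-2}\bigl(c_0|u|_\eta^2-\delta|u|_J^2\bigr)-C_\delta|Y|_J^2$ in the half-line case.
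\end{proposition}

\begin{proof}
At $\theta=0$, the forms $\omega$ and $N$ are $g^{-1}$ and $-\frac12\Lie_Xg^{-1}$ evaluated on the
covector $(V,Y)$. So (H1) gives $N\ge\omega$ there.

For $Y=0$, put $\zeta_x=X\log|d\sigma|_g=\rho\alpha'/(2\alpha)$. Then
\[
N/\omega=\rho'\varphi-\zeta_x\gamma'=(\rho'-\zeta_x)\varphi+\zeta_x\psi .
\]
Evaluating at $\theta=0$ shows that $\rho'-\zeta_x\ge1$. By \eqref{eq:mu}, $N\ge\mu\omega$ for all
$\theta$ when $Y=0$.

Consider the compact set of all $x\in\overline\Omega$, all $\theta$, and $|V|^2+|Y|^2=1$. We have
shown that $N-(\mu-\delta/2)\omega$ is positive wherever $z|Y|^2$ vanishes. Hence
\[
N\ge(\mu-\delta/2)\,\omega-C_\delta\,z|Y|^2 .
\]
The symbol $z|Y|^2$ corresponds to $k\sum|Y_{j+1}-Y_j|^2\le Ck^2\|Y'\|^2$. The line case now follows
from Lemma \ref{lem:comm}(i), (S2) and Young's inequality. The half-line case follows from the same
estimate for $\underline\Xi$, Lemma \ref{lem:comm}(ii) and Lemma \ref{lem:bez}.
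\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix a closed interval $I\subset(0,T)$ with $\mu|I|>2R$. We fix $\epsilon$, suppose that the
conclusion fails, and reach a contradiction when $\epsilon$ is small. Constants $C_\epsilon$ and
terms $o(1)$ may depend on $\epsilon$ and on the family $V_h$. The other constants do not.

Let $L_1$ be large compared with $L_*$, $L_0$, and the supports and bandwidths above. Put $L=6L_1$,
$\cN'=\cN_{2L_1h}$ and $\cN''=\cN_{3L_1h}$. There is a sequence $h\to0$ with solutions $u=u_h$ such
that
\begin{equation}\label{eq:contra}
E(u)=1,\qquad\int_0^T\|\nabla u\|^2_{\cN_{Lh}}\,dt=o(h).
\end{equation}

\medskip\noindent\emph{Step 1: lower-order terms.}
A subsequence converges in $C([0,T];L^2)$, and weakly in the energy space, to some $u_\infty$. Let
$\phi$ be smooth on $\overline\Omega$ and zero near $\Gamma_1$, and let $\phi_h\in V_h^0$ have the
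nodal values of $\phi$ as coefficients. Outside $\cN'$ we have $\phi_h-\phi\to0$ in $H^1$. Inside,
$|\nabla\phi_h|\le C_\epsilon/h$, so the contribution of $\cN'$ to $a(u,\phi_h)$ is at most
$C_\epsilon h^{-1/2}\|\nabla u\|_{\cN'}$. This tends to $0$ in $L^2(0,T)$. Thus $u_\infty$ is a
finite-energy solution of the Dirichlet wave equation whose normal derivative vanishes on
$(0,T)\times\Gamma_0$.

Since $T>2R$, such a solution is zero. This is the classical uniqueness statement of the multiplier
method \cite{L88,Y99}. We recall the argument, see \cite{BLR92}. The continuous multiplier identity
gives $E\le C\sup_t\|u_\infty\|^2$ for such solutions, so they form a finite-dimensional space
invariant under $\partial_t$. If this space were nontrivial, $\mathcal L$ would have an
eigenfunction with zero Cauchy data on $\Gamma_0$, contrary to elliptic unique continuation.

Therefore, testing \eqref{eq:scheme} with $u$ for the second claim,
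\begin{equation}\label{eq:lot}
\sup_{[0,T]}\|u\|\to0,\qquad\int_Ia(u,u)\,dt\to|I| .
\end{equation}

\medskip\noindent\emph{Step 2: removing the observed layer.}
Let $\tu\in V_h^0$ be the part of $u$ carried by the nodes outside $\cN_{L_1h}$. It is well defined
by admissibility. The difference $u-\tu$ is supported in $\cN'$, and by local stability
$\|\partial_t^r(u-\tu)\|\le C_\epsilon\|\partial_t^ru\|_{\cN''}$.

The Poincar\'e inequality and \eqref{eq:contra} give $\int_0^T\|u\|^2_{\cN''}\,dt=o(h^3)$. The time
frequencies of $u$ are at most $C_\epsilon/h$. So $\partial_t^ru$ is the convolution of $u$ with
$h^{-1-r}S_r(t/h)$, for a Schwartz function $S_r$. On $I$, the times outside $(0,T)$ contribute less
than any power of $h$. For $r=0,1,2$ we obtain
\[
\int_I\|\partial_t^ru\|^2_{\cN''}\,dt=o(h^{3-2r}),\qquad
\sup_I\|\partial_t^ru\|^2_{\cN''}=o(h^{2-2r}).
\]
By the inverse inequality, $E(u-\tu)\to0$ uniformly on $I$. Hence $E(\tu)=1+o(1)$ on $I$, and
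\eqref{eq:lot} holds for $\tu$ on $I$.

Let $v(t)\in V_h^0$ satisfy $\|v\|_{\cN'}+h\|\nabla v\|_{\cN'}\le C_\epsilon h^{-1}\|u\|_{\cN''}$.
Subtracting \eqref{eq:scheme}, we get
\begin{equation}\label{eq:approx}
\int_I\bigl|(\ddot{\tu},v)_w+a(\tu,v)\bigr|\,dt
\le C_\epsilon\int_I\bigl(\|\ddot u\|_{\cN''}+h^{-2}\|u\|_{\cN''}\bigr)h^{-1}\|u\|_{\cN''}\,dt=o(1).
\end{equation}
Both test functions used below are of this kind, since they are $k^{-1}$ times a bounded banded
matrix applied to $\tu$.

\medskip\noindent\emph{Step 3: the coefficients next to $\Gamma_1$.}
Near $\Gamma_1$ write $\tu=\sum_{j\ge1}u_j(t,y)b_j(\sigma)$. We regard the $u_j$ as functions on the
boundary, with norms in $L^2(dy)$, and put $t_j=k^{-2}\int_I\|u_j\|^2dt$. We claim that there are
$\epsilon_1$ and $C_1$ such that, for $\epsilon\le\epsilon_1$ and small $h$,
\begin{equation}\label{eq:trace}
\sum_{j\le J}t_j\le C_1\Bigl(1+\sum_{j\le\eta}t_j\Bigr).
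\end{equation}
For bounded $l$, the energy bound and the inverse inequalities give
\begin{equation}\label{eq:apriori}
\|u_l\|\le Ck^{1/2},\quad\|\dot u_l\|\le Ck^{-1/2},\quad\|\ddot u_l\|\le C_\epsilon k^{-3/2},\quad
\|\nabla_yu_l\|\le C\epsilon k^{-1}\|u_l\| .
\end{equation}
Fix $j\le J$, let $p=(M(Z)u)_j$, and use $v=k^{-1}p\,b_j$ in \eqref{eq:approx}. Freeze $W$ and
$\alpha$ at $\sigma=0$, and estimate the terms containing $\nabla_y$ by \eqref{eq:apriori}. Up to a
term that tends to $0$ in $L^1(I)$, this yields
\[
\Bigl|\int W\ddot p\,p\,dy+k^{-2}\int W\alpha\,(K(Z)u)_j\,p\,dy\Bigr|
\le\Bigl(C(\epsilon+k)\sum_{l\le j+\eta}\frac{\|u_l\|}k+C_\epsilon k^{1/2}\Bigr)\frac{\|p\|}k .
\]
By \eqref{eq:stieltjes}, $K=-c_*M+\hat K$ with $c_*=\sum c_l/z_l>0$ and $\deg\hat K<\eta$. So
$(K(Z)u)_j$ is $-c_*p$ plus a combination of the $u_l$ with $l<j+\eta$.

Now integrate over $I$, by parts in the first term. The terms $-\int W\dot p^2$ and
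$-c_*k^{-2}\int W\alpha p^2$ have the same sign, and the endpoint terms are bounded by
\eqref{eq:apriori}. Moreover, $p$ is a nonzero multiple of $u_{j+\eta}$ plus earlier coefficients.
Young's inequality gives
\[
t_{j+\eta}\le C+C\sum_{l<j+\eta}t_l+C(\epsilon+k)\,t_{j+\eta}.
\]
For small $\epsilon$ the last term is absorbed, and \eqref{eq:trace} follows by induction on $j$.

\medskip\noindent\emph{Step 4: the multiplier identity.}
Let $\G\tu$ be obtained by applying $\G=\G(y)$ on every orbit segment. This function need not lie in
$V_h^0$. Writing locally $\tu=\sum_iu^i(\sigma)\chi_i(y)$, we therefore set
\[
\G_h\tu=\sum_i\bigl(\G(y_i)u^i\bigr)\chi_i\in V_h^0 .
\]
By \eqref{eq:lead}, only the bounded part of $\G$ depends on $y$. For $v=\tu$ or $v=\dot{\tu}$ it
follows that
\begin{equation}\label{eq:interp}
\|\G_hv-\G v\|\le Ch\|v\|,\qquad
\|\nabla(\G_hv-\G v)\|+\|\nabla_y\G v-\G\nabla_yv\|\le C_\epsilon\|v\| .
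\end{equation}
In particular $(\dot{\tu},\G_h\dot{\tu})_w=O(h)$, by \eqref{eq:skew}. Since
$\|X\tu\|_w^2\le R^2a(\tu,\tu)$, estimates \eqref{eq:size} and \eqref{eq:lot} give
$|(\dot{\tu},\G_h\tu)_w|\le R+o(1)$ on $I$. Use $v=\G_h\tu$ in \eqref{eq:approx} and integrate by
parts in time:
\begin{equation}\label{eq:upper}
\int_Ia(\tu,\G_h\tu)\,dt\le2R+o(1).
\end{equation}

For a lower bound, apply Proposition \ref{prop:orbit} to $\Xi=(\tu,\nabla_y\tu)$ on almost every
segment, and integrate in $y$ and $t$. The transversal inverse inequality gives
\[
k^2\|\partial_\sigma\nabla_y\tu\|^2\le C\epsilon^2a(\tu,\tu),\qquad
\int_I\|\nabla_yu_j\|^2dt\le C\epsilon^2t_j .
\]
Put $\delta'=\delta+CC_\delta\epsilon^2$. Using \eqref{eq:lot} and \eqref{eq:interp}, we obtain
\[
\int_Ia(\tu,\G_h\tu)\,dt\ge(\mu-\delta')|I|+c_0\sum_{j\le\eta}t_j-\delta'\sum_{j\le J}t_j-o(1).
\]
If $C_1\delta'\le c_0$, then \eqref{eq:trace} and \eqref{eq:upper} imply
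\[
(\mu-\delta')|I|-C_1\delta'\le2R .
\]
Since $\mu|I|>2R$, this is false when $\delta'$ is small. Choosing first $\delta$ and then
$\epsilon_0\le\epsilon_1$ small enough proves the theorem. \qed

\section{Applications}

\subsection{One dimension: a characterization and the uniform gap}\label{ssec:1d}

Let $d=1$ and let $\tau:[0,1]\to\overline\Omega$ be a smooth diffeomorphism with $\tau'>0$. Put
$k=1/n$ and $x=\tau(\sigma)$. Let $S_n$ be the space of splines $\sum v_jB_j(\sigma)$ that are odd
about both $\sigma=0$ and $\sigma=1$. It is the outlier-free space of dimension $n-1$. Denote its
Galerkin eigenvalues by $\lambda_1^{(n)}\le\dots\le\lambda_{n-1}^{(n)}$.

After scaling, the mass and stiffness matrices are slow outside two corners. By the GLT calculus
\cite[Chapter 10]{GS17}, the numbers $k^2\lambda_l^{(n)}$ are distributed according to the symbol
\[
\omega(\sigma,\theta)=\alpha(\sigma)f(\theta),\qquad
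\alpha=\frac{A(\tau)}{w(\tau)(\tau')^2},\qquad(\sigma,\theta)\in[0,1]\times[0,\pi].
\]

\begin{theorem}\label{thm:1d}
Let $\eta\ge1$ and $\Gamma_0=\{\tau(1)\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\alpha'>0$ on $[0,1]$.
\item[(b)] There are $T,L,C$ such that \eqref{eq:obs} holds in $S_n$, with $h=1/n$, for all large
$n$.
\end{enumerate}
If they hold, there is $c>0$ such that, for all large $n$,
\begin{equation}\label{eq:gap}
\sqrt{\lambda_{l+1}^{(n)}}-\sqrt{\lambda_l^{(n)}}\ge c,\qquad1\le l\le n-2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} Let $\ell$ be the $g$-distance from $\tau(0)$, and take
$X=(1+\ell)\partial_\ell$ and $s=\log(1+\ell)$. Then (H1)--(H3) hold, and (a) says that $\sigma$ is
graded. Theorem \ref{thm:main} applies; the ratio $\epsilon$ only affects $L$ and $C$.

\smallskip\noindent\emph{Eigenfunctions near the endpoints.}
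This part holds for every $\tau$. Let $v\in S_n$ be an eigenfunction with eigenvalue $\lambda$ and
$a(v,v)=1$. Number its coefficients starting from one endpoint, and extend them by zero past the
other. Then $|v_j|\le C(jk)^{1/2}$. Freezing the coefficients at the chosen endpoint, where
$\alpha=\alpha_0$, gives
\[
\bigl((K(Z)-tM(Z))v\bigr)_j=O\bigl((jk)^{3/2}\bigr),\qquad t=k^2\lambda/\alpha_0\in[0,C].
\]
By Lemma \ref{lem:stieltjes}, $K-tM=(z-z_*)Q_t(z)$, where $z_*\in[0,z_1)$ and $Q_t$ has no zero in
$[0,z_1]$. Both depend continuously on $t$. Thus $1/Q_t$ is analytic near $[0,4]$, and the entries
of $Q_t(Z)^{-1}$ decay exponentially away from the diagonal, uniformly in $t$. It follows that
$((Z-z_*)v)_j=O(k^{3/2})$ for bounded $j$. Solving this three-term recurrence,
\begin{equation}\label{eq:profile}
v_j=v_1P_j(z_*)+O(k^{3/2})\qquad\text{for bounded }j,
\end{equation}
with fixed polynomials $P_j$.

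Next, define $\G$ on $S_n$ with any smooth $\rho$. By \eqref{eq:skew}, $a(v,\G v)=0$. Apply Lemma
\ref{lem:comm} at both corners, noting that reflection changes the sign of $D_0$. With
$\cB_0,\cB_1$ the boundary forms at the two ends,
\begin{equation}\label{eq:rellich}
k^{-2}\bigl[(W\alpha\rho)(1)\cB_1-(W\alpha\rho)(0)\cB_0\bigr]
=k\langle\mathsf N\xi,\xi\rangle+O\Bigl(\|v\|+k^{-1}\sum_{\text{corners}}v_j^2\Bigr).
\end{equation}
The right-hand side is bounded. Taking $\rho=\sigma$ and $\rho=1-\sigma$ gives $v_1=O(k)$ at both
ends. By \eqref{eq:profile}, all the corner coefficients are $O(k)$.

From now on we number from the observed end, and put $b(v)=v_1/k$. Thus $|b(v)|\le C$.

\smallskip\noindent\emph{(b) implies \eqref{eq:gap}.}
Apply \eqref{eq:obs} to $v\cos(\sqrt\lambda\,t)$. By \eqref{eq:profile}, $|b(v)|\ge c$ for large
$n$. Suppose that, along a sequence $n\to\infty$, two orthogonal eigenfunctions $v,\hat v$ have
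$\sqrt\lambda-\sqrt{\hat\lambda}\to0$. The solution
\[
b(\hat v)\,v\cos(\sqrt\lambda\,t)-b(v)\,\hat v\cos(\sqrt{\hat\lambda}\,t)
\]
has energy bounded below. By \eqref{eq:profile}, its coefficients in the observed layer are $o(k)$,
uniformly on $[0,T]$. This contradicts \eqref{eq:obs}.

\smallskip\noindent\emph{(b) implies (a).}
We first show that $\alpha'(1)>0$. Suppose not, and take $\rho=\sigma$, so that
\[
N=\tfrac12(\alpha f'\gamma-\sigma\alpha'f\gamma').
\]
At every maximum point of $\omega$ we have $\theta=\pi$ and $\sigma\alpha'(\sigma)=0$, so $N=0$
there. Hence $N\le\delta+C_\delta(\max\omega-\omega)$ for every $\delta>0$.

Let $v$ be the top eigenfunction. The spectral distribution gives
$\liminf k^2\lambda\ge\max\omega$, so $\|v/k\|_w^2=(k^2\lambda)^{-1}$ is bounded. Apply (S2) to the
coefficients of $v/k$. The corner terms are $O(k)$, and we get
\[
k\langle\mathsf N\xi,\xi\rangle\le C\delta+C_\delta\Bigl(\frac{\max\omega}{k^2\lambda}-1\Bigr)+o(1)
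\le C\delta+o(1).
\]
By \eqref{eq:rellich}, $b(v)\to0$, which contradicts $|b(v)|\ge c$.

It remains to exclude zeros of $\alpha'$. Let $\sigma_0<1$ be the largest one, and put
$t_0=\alpha(\sigma_0)f(\pi)$. For $\sigma>\sigma_0$,
\[
0<\alpha(\sigma)f(\pi)-t_0\le C(\sigma-\sigma_0)^2 .
\]
We also have $0\le f'\le C\sqrt{f(\pi)-f}$ on $[0,\pi]$. So if $\sigma>\sigma_0$ and
$\alpha(\sigma)f(\pi)>t_0+\delta$, the set of $\theta$ with $t_0<\omega<t_0+\delta$ has length at
least $c\delta/(\sigma-\sigma_0)$. Integrating in $\sigma$,
\[
\delta^{-1}\bigl|\{t_0<\omega<t_0+\delta\}\bigr|\to\infty\qquad\text{as }\delta\to0 .
\]
On the other hand, by \eqref{eq:gap} at most $Cn\delta+1$ of the numbers $k^2\lambda_l^{(n)}$ lie in
$(t_0,t_0+\delta)$. The spectral distribution then bounds the same quotient by a constant, a
contradiction.
\end{proof}

The grid proposed in \cite{B20} to reduce the maximum spectral relative error comes from the
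Liouville transformation, and it makes $\alpha$ constant. By Theorem \ref{thm:1d}, the spaces $S_n$
on that grid are not uniformly observable for any fixed degree. However, that grid is a $C^\infty$
limit of grids on which they are uniformly observable for every fixed degree, with constants
depending on the grid and the degree.

\subsection{The Dirichlet Laplacian in $d$ dimensions}\label{ssec:laplace}

\begin{corollary}\label{cor:laplace}
Let $\mathcal L=-\Delta$ and $x_0\notin\overline\Omega$. Let $\Gamma_0$ be a neighborhood in
$\partial\Omega$ of $\{(x-x_0)\cdot\nu\ge0\}$. Take $X=x-x_0$ and $\sigma=e^{\kappa s}-1$ with
$\kappa>1$. For every degree $\eta$, the conclusion of Theorem \ref{thm:main} holds for all
\[
T>\frac{2\max_{\overline\Omega}|x-x_0|}{\mu(\eta,\kappa-1)} .
\]
The denominator equals $1$ if $\kappa\ge1+\zeta_\eta$. For linear elements $\kappa=4$ suffices.
\end{corollary}

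\begin{proof}
We have $\Lie_Xg=2g$, and (H3) holds with $y=(x-x_0)/|x-x_0|$. Since $Xs=1$, the gradient of $s$ is
homogeneous of degree $-1$ along the orbits. Hence $\zeta=\kappa-1$.
\end{proof}

For example, let $\Gamma_1=\{r=r_0(y)\}$, in polar coordinates, be the boundary of a strictly
star-shaped obstacle, and let $\Gamma_0$ be the outer boundary. We can take $s=\log(r/r_0(y))$. The
nodes then lie on the rays through the nodes of any quasi-uniform, shape-regular surface mesh, at
the radii $r_0(y_i)(1+jk)^{1/\kappa}$.

\section{Conclusions}

Under (H1)--(H3), the loss of observability of standard Galerkin methods can be repaired by the mesh
alone, in every dimension and for every degree. Any time larger than the continuous multiplier time
can be reached. The number of unknowns of $V_h^0$ remains of order $h^{-d}$, and its highest
frequency of order $h^{-1}$. In one dimension, for outlier-free splines on smoothly mapped grids,
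the grading condition is also necessary.

Several questions remain open. We do not treat multiplier fields with zeros. We do not know whether
mesh design suffices under the weaker geometric control condition of \cite{BLR92}. The constants
$\epsilon_0$ and $C$ are not explicit, and we claim no uniformity in $\eta$ and no convergence rate
for the discrete controls.

\appendix
\section{Auxiliary results}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:stieltjes}]
Since $\sum_l(\theta+2\pi l)^{-2}=1/z$, the functions $z^{-\eta-1}K$ and $z^{-\eta-1}M$ are positive
multiples of the $\theta$-derivatives of $1/z$ of orders $2\eta-2$ and $2\eta$. Put $\theta=\pi+it$,
so that $z=4\cosh^2(t/2)$, and let $\phi(t)=1/z$. For every nontrivial real combination $P$ of $K$
and $M$,
\[
z^{-\eta-1}P(z)=\partial_t^{2\eta-2}(a\phi+b\phi''),\qquad(a,b)\ne(0,0).
\]
The function in parentheses is even, analytic and not identically zero. It tends to $0$ at
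$\pm\infty$ with all its derivatives. By Rolle's theorem, each differentiation adds at least one
sign change.

Therefore $P$ changes sign at least $\eta-1$ times on $(4,\infty)$, and $M$ does so at least $\eta$
times. This gives the formula for $M$. Since $\deg P\le\eta$, it also shows that no such $P$ has a
multiple real root. Hence the Wronskian $K'M-KM'$ has no real zero. It equals $1$ at $z=0$, so
$(K/M)'>0$ away from the poles, and $K(z_l)\neq0$. The partial fraction expansion of $K/M$, together
with $K(0)=0$, gives the second formula with $c_l>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coord}]
Let $\Gamma_1'$ be a compact neighborhood of $\Gamma_1$ in $\partial\Omega$ on which
$X\cdot\nu<0$. By (H1), $X|X|_g^2\ge2|X|_g^2\ge c>0$. So every point of $\overline\Omega$ lies on a
maximal compact orbit arc in $\overline\Omega$, possibly reduced to a point. Such an arc can meet
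$\Gamma_1'$ only at its initial point.

Prolong the arc slightly at both ends to points outside $\overline\Omega$. Surround it by a flow box
whose two end caps lie outside $\overline\Omega$. If the box is thin enough, it meets $\Gamma_1'$ at
most in one transversal sheet of $\partial\Omega$. On the box choose $s_\iota$ with $Xs_\iota=1$,
vanishing on that sheet if there is one. Let $\varpi_\iota\ge0$ be a bump function of the transversal
variables of the box, positive on the arc. Extended by zero, $\varpi_\iota$ is smooth near
$\overline\Omega$, and $X\varpi_\iota=0$ there. Finitely many of the sets $\{\varpi_\iota>0\}$ cover
$\overline\Omega$, and $s=\sum\varpi_\iota s_\iota/\sum\varpi_\iota$ has the required properties.

For $d=1$, (H3) is trivial. For $d=2$, choose in each box a transversal coordinate $y_\iota$ such that
$ds\wedge dy_\iota$ is positively oriented, and normalize $\int\varpi_\iota\,dy_\iota=1$. The primitive
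of $\varpi_\iota$, taken modulo $1$ and extended by zero, is a smooth map to $\R/\mathbb Z$ near
$\overline\Omega$. The sum of these maps has differential $\sum\varpi_\iota\,dy_\iota$, which never
vanishes and annihilates $X$.
\end{proof}

\end{document}
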